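# A Wilks theorem for the nonparametric MLE of the incubation time distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incubation times are usually fitted by Weibull, gamma or log-normal distributions, and the nonparametric maximum likelihood estimator (MLE) is the natural benchmark for such a fit. We derive the null distribution of the likelihood ratio between the two. Let $\Lambda_n$ be twice the log likelihood ratio and $K_n$ the number of mass points of the MLE. Then $(\Lambda_n-\frac32K_n)/\sqrt{11K_n/4}$ is asymptotically standard normal. We assume that exposure times have a positive Lipschitz density on a compact interval that excludes zero. The incubation time has compact support and a bounded smooth density, which is positive inside the support and regular at its ends. This covers truncated log-normal distributions and truncated Weibull and gamma distributions with shape at least one. The resulting test needs no bandwidth, resampling or estimated nuisance function. The same count $K_n$ also calibrates the Hellinger loss of the MLE.

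## 1. Introduction

A person is exposed to a disease during a period $[0,E]$ and is infected at a moment uniformly distributed on this period. Symptoms appear at time $S$, after an independent incubation time with distribution function $F_0$. The data are independent copies $(E_i,S_i)$, $i=1,\dots,n$. If $F_E$ is the distribution function of $E$, an observation has density $q_{F_0}$ with respect to $dF_E(e)\,ds$, where
$$q_F(e,s)=e^{-1}\{F(s)-F(s-e)\}.$$
Put $T_i=S_i-E_i$. The nonparametric MLE $\hat F_n$ maximizes
$$\ell_n(F)=\sum_{i=1}^n\log\{F(S_i)-F(T_i)\}$$
over all distribution functions with $F(0)=0$.

Groeneboom [13] proved that $\hat F_n(t)$ converges at rate $n^{1/3}$ to Chernoff's distribution. His motivation was that there is no medical reason to prefer one parametric family to another, while a wrong choice gives inconsistent estimates. It is then natural to ask whether the data can reject a proposed family, by comparing its maximized likelihood with that of $\hat F_n$. This requires the distribution of
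$$\Lambda_n=2\{\ell_n(\hat F_n)-\ell_n(F_0)\},$$
which depends on the whole estimator.

Let $K_n$ be the number of mass points of $\hat F_n$. Under the separation and smoothness conditions (E) and (F) of Section 4, we prove
$$\frac{\Lambda_n-\frac32K_n}{\sqrt{\frac{11}4K_n}}\stackrel d\longrightarrow N(0,1).\tag{1.1}$$
In Wilks' classical theorem a free parameter contributes $1$ to the mean and $2$ to the variance. Here a mass point contributes $3/2$ and $11/4$, and these numbers depend on neither $F_0$ nor $F_E$.

The random centering matters in practice. The statistic $\Lambda_n$ is of order $n^{1/3}$ and fluctuates on the scale $n^{1/6}$. A deterministic centering involves the unknown densities and would have to be estimated with relative error $o(n^{-1/6})$.

Central limit theorems for global errors of isotonic estimators go back to [8]; see also [15], [3] and, for tests of fit, [4]. These concern estimators that are explicit slopes of a convex minorant or concave majorant, and the centering is model dependent. A constant density, where the scale is logarithmic, is treated in [14]. The likelihood ratio for the value of a monotone function at one point has the universal limit found in [1]. For current status data, two-sample likelihood ratio tests are calibrated by a bootstrap in [12]. The recent tests of fit in [5] avoid the MLE altogether. A Wilks phenomenon for bandwidth-dependent smoothers is the subject of [6].

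Closest to our constants are [19] and [11]. Meyer and Woodroofe [19] used Stein's identity to interpret the number of steps of a Gaussian isotonic regression as its degrees of freedom. Groeneboom [11] proved a central limit theorem for the number of vertices in the Brownian limit problem, with a variance evaluated by simulation. The ratio $3/2$ of Brownian expectations is implicit in these two papers. We know of no result like (1.1), even for the Grenander estimator or the current status model.

Section 2 characterizes the MLE, and Section 3 computes the Brownian constants. Section 4 states the main theorem, which also covers the Hellinger loss. Section 5 gives tests and confidence sets. The main theorem is proved in the Appendix.

## 2. Characterization of the MLE and its number of mass points

Write $T_i^+=\max(T_i,0)$. An *innermost interval* is a nonempty interval $(T_i^+,S_j]$ whose interior contains none of the points $T_k^+,S_k$. Put $P_i=F_0(S_i)-F_0(T_i)$ and $\hat P_i=\hat F_n(S_i)-\hat F_n(T_i)$. Define the left-continuous processes
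$$Z(t)=n-\sum_i\frac{1\{T_i<t\le S_i\}}{\hat P_i},\qquad W(t)=n-\sum_i\frac{1\{T_i<t\le S_i\}}{P_i}.$$
The following facts are classical; see [22] and [13, Section 2].

**Lemma 2.1.** *The MLE is concentrated on the innermost intervals, and the mass of each is unique. Moreover, $Z\ge0$ on $(0,\infty)$, and $Z=0$ on every innermost interval of positive mass.*

*Proof.* Mass outside the innermost intervals can be moved into them so as to increase some $\hat P_i$ and decrease none. The $\hat P_i$ are unique by strict concavity. They determine the masses recursively, since the observation ending at the right end of an innermost interval covers that interval and no later one.

Differentiating $\ell_n$ toward a point mass at $t$ gives $Z(t)\ge0$. Finally, $\int Z\,d\hat F_n=0$, and $Z$ is constant on each innermost interval. ∎

We let $K_n$ be the number of innermost intervals of positive mass. If $F_0$ has support $[0,M_1]$, every innermost interval meets $(0,M_1)$, and we place its mass at any one of its points in $[0,M_1]$. Neither $K_n$ nor $\Lambda_n$ depends on this choice or on knowledge of $M_1$.

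## 3. The convex minorant of Brownian motion with parabolic drift

Let $X$ be a path with a piecewise linear convex minorant $\check X$. The linear pieces are called *faces*, and $l(x)$ is the length of the face containing $x$. Define
$$\mathsf K(X)=\int_0^1\frac{dx}{l(x)},\qquad \mathsf R(X)=\int_0^1\{\check X'(x)-2x\}^2dx,\qquad \mathsf D(X)=2\int_0^1(X-\check X)\,dx.$$
Thus $\mathsf K$ counts the faces over $[0,1]$, the two outer ones fractionally. For fixed real $\alpha_1,\alpha_2$, not both zero, put
$$\xi=\alpha_1(\mathsf R-\tfrac12\mathsf K)+\alpha_2(\mathsf D-\tfrac12\mathsf K),\qquad \sigma^2=\tfrac12\alpha_1^2+\tfrac14(\alpha_1+\alpha_2)^2.\tag{3.1}$$

Let $B$ be two-sided Brownian motion, and put $Y(x)=B(x)+x^2$ and $Y_i(x)=B(i+x)-B(i)+x^2$. Let $V(a)$ be the last minimizer of $Y(x)-2ax$, and let $\bar V(a)=V(a)-a$. The jumps of $V$ correspond to the faces of the greatest convex minorant $\check Y$. Write $A(z)=\mathrm{Ai}(2^{-1/3}z)$, with zeros $-\mu_1>-\mu_2>\cdots$. We use the following results from [9, Corollary 3.4 and Theorem 4.1] and [11, Section 2].

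* The process $\bar V$ is stationary and Markov. It has drift $-1$ and jumps from $x$ to $x+u$ at rate $2up(u)g(x+u)g(x)^{-1}du$, where
$$p(u)=2\sum_je^{-\mu_ju},\qquad \int e^{zx}g(x)\,dx=G(z):=2^{1/3}/A(z).$$
* The function $g$ is positive and continuous. It is of exact order $e^{\mu_1x}$ as $x\to-\infty$, and $g(x)\sim4xe^{-2x^3/3}$ as $x\to\infty$. Also $p(u)\sim(2\pi u^3)^{-1/2}$ as $u\downarrow0$. The total jump rate is $O(1+x^2)$, and $V(0)$ has density $\frac12g(x)g(-x)$.
* The number of jumps in a bounded interval has all exponential moments. Its mean per unit length is $k_1=8\,\mathbb EV(0)^2\approx2.108$.

**Lemma 3.1.** *We have $\mathbb E\mathsf K(Y)=k_1$ and $\mathbb E\mathsf R(Y)=\mathbb E\mathsf D(Y)=k_1/2$. Moreover,*
$$\operatorname{var}\sum_{i=0}^{N-1}\xi(Y_i)\sim\sigma^2k_1N,\qquad N\to\infty.$$

*Proof.* Mark each face by $D$, twice the area between $Y$ and $\check Y$ over it. For Brownian motion on a finite interval, given the minorant, the pieces above the faces are independent Brownian excursions [20, Proposition 9 and Theorem 19]. The Cameron–Martin density of the drift $x^2$ is a function of the minorant times $\exp\{-2\int(Y-\check Y)\}$. So, given $\check Y$, the excursions remain independent and are tilted by $e^{-D}$. This extends to the whole line, because the minorants on expanding intervals eventually agree with $\check Y$ on any compact set.

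By [17], the area $\mathcal A$ of a standard excursion satisfies $\mathbb E\exp(-2u^{3/2}\mathcal A)=(2\pi u^3)^{1/2}p(u)$. Hence, for a face of length $u$ and $s>0$,
$$\mathbb E\{e^{(1-s)D}\mid\check Y\}=s\,p(s^{2/3}u)/p(u).\tag{3.2}$$

Define $J_s\psi(x)=\int_0^\infty2us\,p(s^{2/3}u)\psi(x+u)\,du$. For $m>0$, let $g_m$ have two-sided Laplace transform $G^m$. Put $\varphi=-A'/A$. The Hadamard product and the Airy equation give
$$\varphi'=\sum_j(z+\mu_j)^{-2}=\varphi^2-z/2.$$
Therefore $J_1$ multiplies transforms by $4\varphi'$, and $(G^m)''=\{m(m+1)\varphi'+m^2z/2\}G^m$. Inverting this identity yields
$$x^2g_m=\tfrac14m(m+1)J_1g_m-\tfrac12m^2g_m'.\tag{3.3}$$
In particular, $J_1g=2x^2g+g'$.

For $\theta$ near zero put
$$s_1=\sqrt{1-2\alpha_1\theta},\qquad s_2=1-\alpha_2\theta,\qquad \psi_\theta(x)=g_{s_2/s_1}(s_2^{2/3}x).$$
Rescaling (3.3) gives
$$-\psi_\theta'+\tfrac12(s_1+s_2)J_{s_2}\psi_\theta-2s_1^2x^2\psi_\theta=0.\tag{3.4}$$
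Let $K(a)$ be the number of jumps of $V$ in $(0,a]$, let $D(a)$ be the sum of their marks, and let $R(a)=4\int_0^a\bar V^2$. Consider
$$\Big(\frac{s_1+s_2}2\Big)^{K(a)}e^{\theta\{\alpha_1R(a)+\alpha_2D(a)\}}\,\frac{\psi_\theta}{g}(\bar V(a)).\tag{3.5}$$
By (3.2) and the formula for $J_1g$, the drift of (3.5) is a multiple of the left side of (3.4), so it vanishes. Now
$$\log\frac{s_1+s_2}2=-\tfrac12(\alpha_1+\alpha_2)\theta-\tfrac12\sigma^2\theta^2+O(\theta^3).$$
Put $\Xi=\alpha_1R+\alpha_2D-\frac12(\alpha_1+\alpha_2)K$ and $\chi_k=g^{-1}\partial_\theta^k\psi_\theta|_{\theta=0}$. Differentiating the drift identity once and twice shows that
$$\Xi+\chi_1(\bar V)\quad\text{and}\quad \Xi^2-\sigma^2K+2\Xi\chi_1(\bar V)+\chi_2(\bar V)\tag{3.6}$$
are local martingales.

To check integrability, note that $\log G(z)=\frac{\sqrt2}3z^{3/2}+O(\log(2+|z|))$ for $\operatorname{Re}z\ge0$. Invert $G^m$ along $\operatorname{Re}z=0$ if $x\le0$, and along $\operatorname{Re}z=2x^2$ if $x>0$. At $m=1$, every derivative of $g_m(x)$ in $m$ and $x$ is then bounded for $x\le0$. For $x>0$ it is at most a polynomial times $e^{-2x^3/3}$. Thus $|\chi_k(x)|\le Ce^{C|x|}$. Since $V$ is monotone, the processes (3.6) have integrable suprema on bounded intervals, and so they are martingales.

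Stationarity gives $\mathbb E\Xi(a)=0$ and
$$\mathbb E\Xi(a)^2=\sigma^2k_1a-2\mathbb E\{\Xi(a)\chi_1(\bar V(a))\}.$$
By Cauchy–Schwarz, $\mathbb E\Xi(a)^2\sim\sigma^2k_1a$. Finally, summing over faces gives
$$\int_{V(0)}^{V(a)}\{\check Y'(x)-2x\}^2dx=R(a)+\tfrac43\{\bar V(a)^3-\bar V(0)^3\}.$$
So $K(N),R(N),D(N)$ differ from the sums over $i<N$ of $\mathsf K(Y_i),\mathsf R(Y_i),\mathsf D(Y_i)$ by end terms that are bounded in $L_2$. The lemma follows. ∎

**Remark 3.1.** The likelihood ratio will correspond to $(\alpha_1,\alpha_2)=(1,2)$. In that case $2/(s_1+s_2)$ is the moment generating function of $N_1^2+UN_2^2$, where $N_1,N_2$ are standard normal, $U$ is uniform on $[0,1]$, and the three are independent. This variable has mean $3/2$ and variance $11/4$. It takes the place of $\chi_1^2$ in the classical theorem.

## 4. Asymptotic distribution of the likelihood ratio in the model for the incubation time

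We use two conditions.

**(E)** $F_E$ has a density $f_E$ that vanishes outside $[\varepsilon,M_2]$ and is strictly positive and Lipschitz on this interval. Here $M_2<\infty$ and $0<\varepsilon<\min(M_2,M_1/2)$.

**(F)** $F_0$ is concentrated on $[0,M_1]$. Its density $f_0$ is bounded, strictly positive and continuously differentiable on $(0,M_1)$. The limits
$$\lim_{t\downarrow0}\frac{F_0(t)f_0'(t)}{f_0(t)^2},\qquad \lim_{t\uparrow M_1}\frac{-\{1-F_0(t)\}f_0'(t)}{f_0(t)^2}$$
exist and belong to $[0,1]$.

Condition (E) is the separation condition of [13], without the requirement $M_2>M_1/2$. Condition (F) allows $f_0$ to vanish at the ends of the support. For a truncated Weibull or gamma distribution with shape $a\ge1$, the two limits are $1-1/a$ and $0$. For a truncated log-normal distribution they are $1$ and $0$.

As in [13], let
$$c_E(t)=\int e^{-1}\Big[\frac1{F_0(t)-F_0(t-e)}+\frac1{F_0(t+e)-F_0(t)}\Big]dF_E(e).$$
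Define the scaled Hellinger loss
$$H_n=4n\iint\big(\sqrt{q_{\hat F_n}}-\sqrt{q_{F_0}}\big)^2\,ds\,dF_E(e).$$

**Theorem 4.1.** *Let (E) and (F) hold. Then*
$$n^{-1/3}K_n\stackrel p\longrightarrow\kappa:=k_1\int_0^{M_1}\{c_E(t)f_0(t)^2/4\}^{1/3}dt\in(0,\infty),$$
*and*
$$\frac1{\sqrt{K_n}}\begin{pmatrix}\Lambda_n-\frac32K_n\\[2pt] H_n-\frac12K_n\end{pmatrix}\stackrel d\longrightarrow N\left(0,\ \frac14\begin{pmatrix}11&5\\5&3\end{pmatrix}\right).$$

The proof is in Section 7, and we outline it here. We divide the support into about $n^{1/3}$ cells. On each cell the MLE is approximately the slope of the convex minorant of a process with independent increments. The sums of $\mathsf K$, $\mathsf R+2\mathsf D$ and $\mathsf R$ over the cells approximate $K_n$, $\Lambda_n$ and $H_n$.

The main difficulty is that the number of vertices is a discontinuous function of the path, while the total error must be $o_p(n^{1/6})$. We control the vertices created or destroyed by linearization through a count of nearly collinear points. We obtain the expected number of vertices from a Stein identity, applied to the absolutely continuous part of the jumps. Finally, each observation affects two distant cells, and we remove this dependence by a coupling.

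## 5. Tests of parametric models and confidence sets

For a family $\{F_\theta\}$ of distribution functions on $[0,M_1]$, define
$$\mathcal T_n=\frac{2\{\ell_n(\hat F_n)-\sup_\theta\ell_n(F_\theta)\}-\frac32K_n}{\sqrt{11K_n/4}}.$$
We reject the family if $\mathcal T_n$ exceeds the upper normal quantile $z_\alpha$.

**Corollary 5.1.** *Let (E) and (F) hold.*

(i) *If $F_0$ belongs to the family and $\sup_\theta\ell_n(F_\theta)-\ell_n(F_0)=o_p(n^{1/6})$, then $\mathcal T_n\to N(0,1)$ in distribution.*

(ii) *If the densities $q_{F_\theta}$ stay at a positive Hellinger distance from $q_{F_0}$, then $\mathcal T_n\to\infty$ in probability.*

(iii) *Let the family be $\{F_0\}$, and let the data come from $F_n=F_0+n^{-5/12}\varphi$, where $\varphi$ is $C^2$ with compact support in $(0,M_1)$. Then $\mathcal T_n\to N(2I/\sqrt{11\kappa},1)$ in distribution, where*
$$I=\iint\frac{\{\varphi(s)-\varphi(s-e)\}^2}{e\{F_0(s)-F_0(s-e)\}}\,ds\,dF_E(e).$$

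*Proof.* Part (i) is immediate from Theorem 4.1.

For (ii), put $\bar q_F=(q_F+q_{F_0})/2$. Then $n^{-1}\{\ell_n(F)-\ell_n(F_0)\}$ is at most the sample mean of $4\{(\bar q_F/q_{F_0})^{1/2}-1\}$. By the bracketing bound in Section 7.2, this mean converges uniformly in $F$ to $-2\int(\sqrt{\bar q_F}-\sqrt{q_{F_0}})^2$. So the numerator of $\mathcal T_n$ exceeds a positive multiple of $n$ with probability tending to one.

For (iii), $F_n$ equals $F_0$ near the endpoints and $F_n-F_0\to0$ in $C^2$. All constants in Section 7 are therefore uniform in $n$, and Theorem 4.1 holds with $F_n$ in place of $F_0$. It remains to add $2\{\ell_n(F_n)-\ell_n(F_0)\}=n^{1/6}I+O_p(n^{1/12})$. ∎

**Remark 5.1.** The condition in (i) holds, with $O_p(\log n)$, for the three truncated families of Section 4 on compact parameter sets. Indeed, Markov's inequality for likelihood ratios gives this bound on a parameter grid of mesh $n^{-2}$. The scores of $f_\theta(t)$ are $O(1+\log^2t)$, and $\min_iS_i\ge n^{-2}$ with probability tending to one. The gradient of $\ell_n(F_\theta)$ is then $O(n\log^2n)$, which extends the bound between grid points.

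Under (E) and (F), Theorem 4.1 also shows that the set
$$\Big\{F:\ 2\{\ell_n(\hat F_n)-\ell_n(F)\}\le\tfrac32K_n+z_\alpha\sqrt{11K_n/4}\Big\}$$
contains $F_0$ with probability tending to $1-\alpha$. The interval $\frac12K_n\pm z_{\alpha/2}\sqrt{3K_n/4}$ contains the unobserved loss $H_n$ with the same limiting probability.

## 6. Conclusion

For separated exposure times and a smooth, compactly supported incubation time distribution, the number of mass points of the MLE acts as its degrees of freedom. It centers and scales both the likelihood ratio and the Hellinger loss, with universal rational constants. A parametric model can thus be tested using only the two maximized likelihoods and this count.

The results are asymptotic and concern continuously recorded times. Since $K_n$ grows like $n^{1/3}$, the normal approximation may need large samples. We make no claim for data rounded to days.

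## 7. Appendix

### 7.1. Notation and tools

Constants in $\lesssim$ and $\asymp$ depend only on $F_0$ and $F_E$. The letter $L$ denotes a power of $\log n$ that may increase from line to line, and $a\preceq b$ means $|a|\le Lb$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. All bounds are uniform over the cells defined below.

Put
$$w(e)=f_E(|e|)/|e|,\quad d(t,u)=F_0(t)-F_0(u),\quad v=F_0(1-F_0),\quad c=c_E,\quad \Delta=\hat F_n-F_0.$$
If $t\in(0,M_1)$ and $|t-u|\ge\varepsilon/2$, then $|d(t,u)|\gtrsim v(t)$. If also $u\in(0,M_1)$, then $|d(t,u)|\gtrsim1$.

The point measure $\Pi=\sum_i(\delta_{(S_i,T_i)}+\delta_{(T_i,S_i)})$ has mean $\nu(dt,du)=nw(t-u)|d(t,u)|\,dt\,du$. On $(0,M_1)$ we have
$$dW(t)=\int\frac{\Pi(dt,du)}{d(t,u)},\qquad dZ(t)=\int\frac{\Pi(dt,du)}{\hat F_n(t)-\hat F_n(u)}.$$
The process $W$ is centered because $w$ is even. Reflection in $M_1/2$ preserves the form of the model and our conditions. We therefore prove local statements in the left half, and use reflected coordinates in the right half.

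*Poisson samples.* Unless a fixed sample size is indicated, expectations refer to a sample of Poisson($n$) size. Conditioning on size $n$ preserves overwhelming probability. Moreover, consider the observations in a set of probability at most $1/2$. Their law for fixed $n$ has a bounded density with respect to their Poisson law, since the relevant ratio of Poisson probabilities is bounded. We call this the *transfer bound*.

We use Mecke's formula and Harris' inequality for Poisson processes [16], and the following tools.

**(T1)** For a bounded deterministic $\varphi$, w.o.p. and simultaneously for all rectangles $Q$,
$$\Big|\int_Q\varphi\,d(\Pi-\nu)\Big|\lesssim\log n\,\Big\{\Big(\int_Q\varphi^2d\nu\Big)^{1/2}+\|\varphi\|_\infty\log n\Big\}.$$
This is Bernstein's inequality on a grid of mesh $n^{-2}$.

**(T2)** The following couplings with Gaussian variables of the same covariances exist. Here $\mathcal E$ is the maximal distance between the two sequences of partial sums.

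* (a) For independent centered variables with $\mathbb E|\zeta_i|^3e^{|\zeta_i|/\tau}\le\tau\mathbb E\zeta_i^2$, one can achieve $\mathbb Ee^{\mathcal E/(C\tau)}\le1+\tau^{-1}(\sum\mathbb E\zeta_i^2)^{1/2}$ [21].
* (b) For $N\ge2$ i.i.d. centered vectors with a fixed law having an exponential moment, one can achieve $\mathbb Ee^{\mathcal E/C}\le N^C$ [24].
* (c) A sum of independent centered vectors in $\mathbb R^k$ of norm at most $\tau$ can be coupled within a given distance $y$, except with probability $Ck^{5/2}\exp\{-y/(Ck^{5/2}\tau)\}$ [23].

**(T3)** Suppose the $\zeta_b$ are functions of independent variables, each of which enters at most $k$ of them. Then $\operatorname{var}\sum\zeta_b\le k\sum\operatorname{var}\zeta_b$. This follows by applying Cauchy–Schwarz to each term of the Hoeffding decomposition; compare [18].

*Scales.* By (F), $F_0/f_0$ is Lipschitz near zero. It tends to zero there because $\log F_0$ is unbounded. Also $(F_0^2/f_0)'\asymp F_0$ near zero. Hence $F_0(t)^2/f_0(t)\asymp\int_0^tF_0$ in the left half, and
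$$v\lesssim f_0\lesssim1,\qquad c\asymp1/v,\qquad |(\log v)'|+|(\log f_0)'|+|(\log c)'|\lesssim f_0/v.\tag{7.1}$$
Furthermore, $tf_0(t)/F_0(t)\le F_0(t)^{-o(1)}$ as $t\downarrow0$. Indeed, the left side is bounded if the first limit in (F) is below one, and otherwise $\log f_0\sim\log F_0$.

Define
$$r=\{f_0/(2nc)\}^{1/3},\qquad h=2r/f_0,\qquad \gamma=r/v.$$
Then
$$nchr^2=1,\qquad nh\asymp\frac1{\gamma r},\qquad r\lesssim(v/n)^{1/3},\qquad h\lesssim(nv)^{-1/3}\lesssim\gamma\lesssim(nv^2)^{-1/3}.\tag{7.2}$$

Choose $t_0$ with $n\int_0^{t_0}F_0=n^{1/10}$. Define *cells* $[t_j,t_{j+1})$ by $\int_{t_j}^{t_{j+1}}dt/h=1$, stopping at the last $t_J$ with $n\int_{t_J}^{M_1}(1-F_0)\ge n^{1/10}$. On $[t_0,t_J]$ we have $\gamma\lesssim n^{-1/30}$. Also
$$F_0(t_0)\lesssim n^{-9/20},\qquad nt_0F_0(t_0)\le n^{1/10+o(1)},\tag{7.3}$$
with the corresponding bounds at $t_J$.

Hölder's inequality gives $\int(f_0^2/v)^{1/3}\lesssim(\int f_0v^{-1/2})^{2/3}<\infty$. So $\kappa<\infty$ and $k_1J\sim\kappa n^{1/3}$. Write $v_j=v(t_j)$ and $\gamma_j=\gamma(t_j)$. Since $1/h=f_0/(2v\gamma)$,
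$$\sum_{j:\,v_j\le u}\gamma_j^{\,\beta}\preceq(nu)^{(1-\beta)/3},\qquad0\le\beta\le1.\tag{7.4}$$

*Local coordinates.* For cell $j$ put
$$r_j=\Big(n\int_{t_j}^{t_{j+1}}c\Big)^{-1/2},\quad x=r_j^2n\int_{t_j}^tc,\quad W_j(x)=r_j\{W(t)-W(t_j)\},\quad X_j(x)=W_j(x)+x^2.$$
The cell becomes $[0,1)$. Its *window* is $|x|\le\lambda:=\log^2n$. By (7.1), the functions $v,f_0,c,r,h,\gamma$ vary by a factor $1+O(L\gamma)$ over a window, so we often omit the index $j$. In particular, $\{F_0(t)-F_0(t_j)\}/r_j=2x+O(L\gamma)$.

A window is shorter than $\varepsilon$. In the Poisson model $W_j$ therefore has independent centered increments, with variance one per unit length. Its upward jumps have size $\asymp\gamma$ and rate $\asymp\gamma^{-2}$. Its downward jumps have size $\asymp r$ and rate $\asymp1/(\gamma r)$.

Call the times of upward jumps *nodes*; they correspond to the $S_i$. W.o.p. consecutive nodes are $\preceq\gamma^2$ apart, and
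$$|W_j(x)-W_j(y)|\lesssim\log n\,\{|x-y|^{1/2}+\gamma\log n\}.\tag{7.5}$$
Let $\check X_j$ be the greatest convex minorant of the points $(x,X_j(x))$, where $x$ runs through the nodes in the window. Let $\mathsf K_j,\mathsf R_j,\mathsf D_j,\xi_j$ be the resulting functionals. We set them to zero if (7.5) or the spacing bound fails.

By (7.5), the faces in $|x|\le\lambda/2$ have length at most $\log n$ and slope $2x+O(\log n)$. The same holds for any path within distance $\delta\le1$ of $X_j$. The minorant of such a path differs from $\check X_j$ by $\preceq\delta+\gamma$ there. Integrating by parts for $\mathsf R$, we get
$$|\mathsf R-\mathsf R_j|+|\mathsf D-\mathsf D_j|\preceq\delta+\gamma.\tag{7.6}$$

### 7.2. The local rate of the MLE

In this subsection and the next, the sample size is fixed. We place the atoms of $\hat F_n$ in the interiors of the innermost intervals, a choice that is invariant under reflection. All bounds are uniform in their positions, so they persist when the atoms move to the right endpoints.

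Let $\bar F=(F+F_0)/2$, with $F$ a distribution function on $[0,M_1]$. Consider $\{\bar F(s)-\bar F(t)\}^{1/2}$ for $s-t\ge\varepsilon$. If $t\le0$ or $s\ge M_1$, this is a bounded monotone function of one variable. Otherwise it is a Lipschitz function of $(F(s),F(t))$. So the functions $\sqrt{q_{\bar F}}$ have $L_2$ bracketing entropy $O(1/\delta)$, and the MLE has Hellinger error $O_p(n^{-1/3})$ by [7, Theorem 7.4].

Telescoping gives $\|\Delta\|_2\lesssim\|\Delta-\Delta(\cdot-e)\|_2$ for $e\ge\varepsilon$. Hence $\|\Delta\|_2=O_p(n^{-1/3})$.

Let $\Omega_n$ be the event that $\|\Delta\|_2\le n^{-1/3}\sqrt{\log n}$, that $\min_iP_i\ge n^{-2}$, and that the polynomially many w.o.p. statements used below hold. Its probability tends to one. On $\Omega_n$, monotonicity gives $\|\Delta\|_\infty=o(1)$.

**Lemma 7.1.** *On $\Omega_n$, for large $n$, $|\Delta|\lesssim r\log n$ in all windows.*

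*Proof.* Fix $t$. Put $t'=t+h\log n$ and $a=F_0(t+2h\log n)$, and suppose that $\hat F_n(t)\ge a$. Let $\tau\le t$ be the last atom up to $t$, and let $I=[\tau,t')$. Uniform consistency gives $|I|=o(1)$. Since $\hat F_n\ge a$ on $I$, Lemma 2.1 gives
$$0\le Z(t')-Z(\tau)\le\int_{s\in I}\psi(u)\,\Pi(ds,du),\qquad\psi=1/(a-\hat F_n).$$
For the relevant $u$ to the left of $I$, $\psi$ is monotone and $\psi\asymp1/a$. For those to the right, it is monotone, negative and bounded. We have
$$|d(s,u)|\psi(u)=\operatorname{sgn}(s-u)+\{F_0(s)-a+\Delta(u)\}|\psi(u)|,$$
and the first term integrates to zero against $w(s-u)\,du$.

Put $\Gamma=n\int_I|F_0-a|$. Then $\Gamma\gtrsim n|I|r\log n\gtrsim\gamma^{-1}\log^2n$. The integral of $\psi$ against $\nu$ is at most $-\Gamma/(Ca)+Cn|I|\|\Delta\|_1$. The second term is $o(\Gamma/a)$, because $\gamma\gtrsim n^{-1/3}$.

By (T1) and the monotonicity of $\psi$, the integral against $\Pi-\nu$ is at most a constant times
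$$a^{-1}\log n\,\{(\Gamma+na|I|)^{1/2}+\log n\}.$$
This is also $o(\Gamma/a)$, since $\Gamma+na|I|\lesssim\Gamma/(\gamma\log n)$. We have a contradiction.

For the lower bound, take $a=F_0(t-2h\log n)$ and $I=[t-h\log n,\tau)$, with $\tau$ the first atom after $t$. The same estimates apply with the signs reversed. ∎

It follows that atoms are $O(\log n)$ apart in local coordinates, and that $\Delta$ has variation $\preceq r$ in each window. Also $|\Delta|\le2F_0(t_0)$ on $[0,t_0]$, and so $\|\Delta\|_\infty\preceq n^{-1/3}$.

### 7.3. Linearization

Define
$$k(t,u)=\frac{w(t-u)}{|d(t,u)|},\qquad b(t)=\int_0^{M_1}k(t,u)\Delta(u)\,du,$$
and define a signed measure $\rho$ by
$$dZ=dW-n(c\Delta-b)\,dt+d\rho.\tag{7.7}$$
The off-diagonal term $b$ is a smooth functional of the MLE. That it has a faster rate is the central idea of [10] and [13]. Put $\eta_j=\gamma_j+n^{-5/24}$. By (7.4), $\sum_j\eta_j\preceq n^{1/8}$.

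**Lemma 7.2.** *On $\Omega_n$ the following hold.*

(a) *For an interval $I$ of local length $l$ in window $j$, $r_j|\rho(I)|\preceq\eta_j(\sqrt l+\gamma)$.*

(b) *We have $\|b\|_\infty\preceq n^{-1/2}$, and $n\int_Ib\Delta\preceq n^{1/9}$ for every interval $I\subset[0,M_1]$.*

(c) *Put $s_j=b(t_j)/\{c(t_j)r_j\}$ and*
$$\phi_j(x)=\int_0^x\Big\{\frac{\hat F_n-F_0(t_j)}{r_j}-s_j\Big\},\qquad\hat X_j=\phi_j+r_jZ,$$
*where $\hat F_n$ and $Z$ are read in local coordinates. Then $\phi_j$ is the greatest convex minorant of $\hat X_j$ on $|x|\le\lambda/2$. The increments of $\hat X_j-X_j$ over intervals of length $l$ are $\preceq\eta_j(\sqrt l+\gamma)$.*

*Proof. Step 1: expansion.* We have
$$\frac1{\hat F_n(t)-\hat F_n(u)}-\frac1d=-\frac{\Delta(t)-\Delta(u)}{d^2}+O\Big(\frac{\Delta(t)^2+\Delta(u)^2}{|d|^3}\Big).$$
The $\nu$-integral of the linear term is $-n(c\Delta-b)\,dt$. Recall that $n|I|\asymp lv/r^2$, and that $\Delta(u)\ne0$ implies $|d|\gtrsim1$.

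By (T1), the quadratic terms contribute $\preceq\gamma l+\gamma^3$ to $r\rho(I)$. Since $\Delta$ has variation $\preceq r$, the integral of $\Delta(t)d^{-2}$ against $\Pi-\nu$ contributes $\preceq\gamma\sqrt l+\gamma^2$. It remains to bound
$$\mathcal Q(I)=\int_{t\in I}\Delta(u)d^{-2}\,d(\Pi-\nu).$$
Only points $u\in(0,M_1)$ at distance at least $\varepsilon/2$ from the window matter.

*Step 2: brackets.* Suppose that $F^-\le\hat F_n\le F^+$ at these points. Suppose also that $\|F^\pm-F_0\|_\infty\preceq n^{-1/3}$, and that $F^\pm$ depend only on observations with no endpoint in window $j$. If $\int(F^+-F^-)\le\varpi$ and $\varpi\ge n^{-2/3}$, we claim that
$$\mathcal Q(I)\preceq(n|I|\varpi)^{1/2}+n^{-1/3},\quad\text{so that}\quad r\mathcal Q(I)\preceq(lv\varpi)^{1/2}+\gamma^2.\tag{7.8}$$

We may take $F^-$ nonnegative and nondecreasing. Apply (T1) in the Poisson model, conditionally on the other observations. This bounds the part of $\mathcal Q(I)$ due to $F^--F_0$ by $Ln^{-1/3}\{(n|I|)^{1/2}+1\}$.

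For the part due to $\hat F_n-F^-$ there are two bounds. Domination by $F^+-F^-$ and (T1) give $L(n|I|\varpi+n^{-1/3})$. Alternatively, write $\hat F_n-F^-=\int_0^11_{I_a}\,da$, where $I_a=\{F^-\le a<\hat F_n\}$ is an interval. Then (T1) for the rectangles $I\times I_a$ and Jensen's inequality give $L\{1+(n|I|\varpi)^{1/2}\}$. Use the first bound if $n|I|\varpi\le1$ and the second otherwise. This proves (7.8).

The bracket $F_0\pm Ln^{-1/3}$ now gives (a) with $\gamma+\sqrt v\,n^{-1/6}$ in place of $\eta_j$.

*Step 3: the function $b$.* Since $w$ has bounded variation and $f_0$ is bounded, $b$ has supremum and Lipschitz constant $\lesssim\|\Delta\|_\infty\preceq n^{-1/3}$. As $Z$ vanishes at the atoms, (7.7) gives $rZ\preceq1$. For $I\subset[t_0,t_J]$,
$$n\int_I(\Delta-b/c)\,dt=\int_Ic^{-1}(dW-dZ+d\rho).$$
The first term on the right is $\preceq(n|I|)^{1/2}+1$ by (T1). The second is $\preceq n^{1/3}$ by integration by parts and (7.1). By Step 2, the third is $\preceq1+n^{-1/6}/\gamma$ per cell, hence $\preceq n^{1/3}+|I|\sqrt n$ in total by (7.2). Together with (7.3), this gives
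$$\int_I(\Delta-b/c)\,dt\preceq(|I|/n)^{1/2}+n^{-2/3},\qquad I\subset[0,M_1].\tag{7.9}$$

The functions $k(t,\cdot)$ have uniformly bounded variation on $(0,M_1)$. Therefore
$$b(t)=\int_0^{M_1}k(t,u)\,(b/c)(u)\,du+O(Ln^{-1/2}).$$
The kernel $k(t,u)/c(t)$ describes a Markov chain killed on leaving $(0,M_1)$. With probability bounded below, each step moves at least $\varepsilon$ toward the nearer endpoint. So a fixed power of this kernel is a strict contraction in the supremum norm. Hence $\|b/c\|_\infty\preceq n^{-1/2}$, and then $\|b\|_\infty\preceq n^{-1/2}$.

Split $I$ into pieces of length at most $\delta=n^{-2/9}$, and approximate $b$ by a constant on each. By (7.9), $\int_Ib\Delta\preceq n^{-1}\delta^{-1/2}+\delta n^{-2/3}$. This proves (b).

These bounds and (7.1) also give $s_j\preceq n^{-1/6}$, and $b/(cr_j)=s_j+O(L\gamma)$ in the window. By (7.7),
$$d\hat X_j=dW_j+\Big\{\frac{F_0-F_0(t_j)+b/c}{r_j}-s_j\Big\}dx+r_j\,d\rho.$$
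So any bound of the form (a) gives the corresponding increment bound in (c). The function $\phi_j$ is convex and lies below $\hat X_j$. It touches $\hat X_j$ at all its vertices, which are $O(\log n)$ apart. This proves the minorant property.

*Step 4: a narrower bracket.* Fix $j$ and put $\zeta=(nv_j)^{-1/12}$. Where $v\lesssim n^{-1/4}$, and outside $[t_0,t_J]$, use the bracket $F_0\pm Ln^{-5/12}$. This is valid by Lemma 7.1 and (7.3).

Consider any other cell $i$ that matters in Step 2. There $\gamma_i\lesssim n^{-1/6}$. Delete from $X_i$ the observations with an endpoint in window $j$, and recenter. By (T1) and (7.2), this changes $X_i$ by $\preceq r_i\{(nh(t_i)h(t_j))^{1/2}+1\}\lesssim\zeta^2$. Let $\phi$ be the greatest convex minorant of the modified process.

By Steps 2 and 3, $\{\hat F_n-F_0(t_i)\}/r_i$ is the slope of a convex function within $L\zeta^2$ of $\phi$. It therefore lies between $\phi'(x-\zeta)-L\zeta$ and $\phi'(x+\zeta)+L\zeta$. The difference of these bounds has integral $\preceq\zeta$ over $[0,1]$.

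Intersecting with the first bracket, we obtain an admissible bracket with $\varpi\preceq\zeta n^{-1/3}$. Thus $v_j\varpi\preceq n^{-5/12}$, and (7.8) proves (a) and (c). ∎

### 7.4. Nearly collinear points

Fix a window in the left half, and choose $\varepsilon<\varepsilon_1<\varepsilon_2<\min(M_2,M_1/2)$. Consider the downward jumps with $u\in[t_j+\varepsilon_1,t_j+\varepsilon_2]$. By (E) and (F), their sizes divided by $r_j$ have a density bounded below on an interval of fixed length. By thinning, $W_j$ contains an independent homogeneous compound Poisson component. Its rate is $m\asymp1/(\gamma r)$, and its jumps are
$$r_j(-z_0+z_1U_i),\qquad U_i\text{ i.i.d. uniform on }[-1,1],\qquad z_0\asymp z_1\asymp1.$$
We call these the *smooth jumps*.

Let $0\le\eta\preceq\eta_j$ and $\omega(l)=\eta(\sqrt l+\gamma)$. We use the following terms.

* A node $x$ with $|x|\le\lambda/2$ is *$a$-low* if $X_j(y)-X_j(x)\ge a(y-x)-\omega(|y-x|)$ for all nodes $y$ in the window.
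* An *edge* of slope $a$, $|a|\le2\lambda$, is a pair $x<x'$ of $a$-low nodes. It is *regular* if $(x,x')$ contains a smooth jump, and *singular* otherwise.
* An *$\alpha$-corner* is a pair of regular edges $(x,x')$ and $(x',x'')$ whose slopes can be chosen within $\alpha$ of each other.

For $\eta=0$, the edges include the faces of $\check X_j$ in $|x|\le\lambda/2$. Let $\mathsf S_j$ be the number of singular edges.

**Lemma 7.3.**

(i) *For $l\ge n^{-10}$, the expected number of regular edges of length at most $l$ is $\preceq\eta+l/(\gamma+\sqrt l)$.*

(ii) *The expected number of $\alpha$-corners is $\preceq\alpha+\eta+\gamma$.*

(iii) *W.o.p., $\check X_j$ has $\preceq1+\mathsf S_j$ vertices in $|x|\le\lambda/2$.*

(iv) $\sum_j\mathbb E\mathsf S_j\preceq n^{1/8}$.

*Proof.* The counts in (i), (ii) and (iv) are bounded by the cube of the sample size. We may therefore ignore complements of w.o.p. events.

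*Step 1: staying above a boundary.* Put $\beta(y)=L(\gamma+y)+\eta\sqrt y$. Let $A^+(x,l)$ be the event that $W_j(x+y)-W_j(x+)\ge-\beta(y)$ for $0<y<l$. Define $A^-(x,l)$ in the same way, using $W_j(x-y)-W_j(x)$. By (7.5), a low node satisfies both events throughout the window. We claim that, for fixed $x$,
$$\mathbb P\{A^\pm(x,l)\}\preceq\gamma/\sqrt l.\tag{7.10}$$

The argument is in the spirit of [2]. Let $N(y)$ be the right-continuous version of the increment process, let $\tau$ be its first passage below $-\beta$, and put $\pi(y)=\mathbb P(\tau>y)$. For $l\ge\gamma^2$, the fourth moment bound gives $\mathbb EN(l)^+\gtrsim\sqrt l$. By Harris' inequality and optional stopping,
$$\sqrt l\,\pi(l)\lesssim\mathbb E\{N(l)^+;\tau>l\}\le C\gamma+\beta(0)+\int_0^l\beta'(y)\pi(y)\,dy.$$
Thus $\Gamma=\sup_{y\le l_*}\sqrt y\,\pi(y)$ satisfies $\Gamma\lesssim L\gamma+\Gamma(\eta\log n+L\sqrt{l_*})$. Taking $l_*=(L\log n)^{-2}$ gives $\Gamma\lesssim L\gamma$. Monotonicity of $\pi$ extends (7.10) to the rest of the window.

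*Step 2: time spent in a strip.* Put $l_1=\gamma^2\log^2n$ and $l_0=10l_1$. For fixed $y$ and $z$, $|a|\le2\lambda$ and $\delta\ge n^{-10}$, we claim that
$$\gamma^{-2}\int_0^{l_0}\mathbb P\big\{\text{a smooth jump in }(y,y+s),\ |X_j(y+s)-X_j(y+)-as+z|\le\delta\big\}\,ds\preceq\min(1,\delta/\gamma).\tag{7.11}$$
This is trivial for $\delta\ge\gamma$.

Suppose $r\le\delta<\gamma$. W.o.p. every interval of length $\gamma\delta\log^3n$ carries downward jumps of total size above $3\delta$, while the drift over it is below $\delta$. So the path spends time $\preceq\gamma\delta$ in the strip between consecutive nodes. There are $\preceq1$ nodes, and the bound follows without using the smooth jump.

For $\delta<r$, integrate first over the variable $U_i$ of the first smooth jump. This gives a factor $O(\delta/r)$ times the bound for a strip of width $O(r)$.

*Step 3: one edge.* Divide the possible lengths into the class $(0,l_0]$ and dyadic classes $(l/2,l]$ with $l\ge2l_0$. Let $\mathcal B(x,x')$ be the event that $A^+(x,x'-x)$ and $A^-(x',x'-x)$ hold and that $(x,x')$ contains a smooth jump. For a class $\mathcal C$ with upper end $l$, we claim that
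$$\gamma^{-2}\int_{x'-x\in\mathcal C}\mathbb P\big\{\mathcal B(x,x'),\ |X_j(x')-X_j(x+)-a(x'-x)+z|\le\delta\big\}\,dx'\preceq\delta/\sqrt l.\tag{7.12}$$

For the first class this is (7.11). Otherwise, cover the range of $x'$ by $\preceq l/\gamma^2$ intervals $(y+l_1,y+2l_1]$. W.o.p. the event in (7.12) implies $A^+(x,l/10)$ and $A^-(y,l/10)$, with a larger $L$. It also confines $X_j(y)-X_j(x+)$ to a fixed interval of length $\preceq\delta+\gamma$.

Apply (7.10) to the two ends and the Berry–Esseen bound to the independent middle increment. These three requirements then have probability $\preceq(\gamma^2/l)(\delta+\gamma)/\sqrt l$. W.o.p. there is a smooth jump in $(y,y+l_1)$, so (7.11) applies after $y$. Multiplying the bounds proves (7.12).

*Step 4: counting.* Apply Mecke's formula to the nodes of an edge or of a chain of edges. The pieces of the path between these nodes are independent. The first node contributes a factor $O(\lambda\gamma^{-2})$. The events $A^-(\cdot,1)$ before the first node and $A^+(\cdot,1)$ after the last contribute $\preceq\gamma^2$. Each regular edge contributes a factor (7.12), with $z$ the jump at its left node.

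An edge of length at most $l$ satisfies the constraint in (7.12) with $a=0$ and $\delta=2\lambda l+\omega(l)$. This proves (i).

For (ii), let $l$ and $l'$ be the upper ends of the two classes. The first edge contributes $\preceq\sqrt l+\eta$. If $l=l_0$, this is $\preceq\gamma+\eta$, and the second edge contributes $\preceq1$. Otherwise the first increment determines the slope of the second edge to within $\alpha+L\min(1,\eta/\sqrt l)$. The second edge then contributes $\preceq\alpha+\min(1,\eta/\sqrt l)+\eta$, so the product is $\preceq\alpha+\eta$. There are $O(\log^2n)$ pairs of classes, and (ii) follows.

For (iii), take $\eta=0$. Choose a negative power $l_2$ of $\log n$ such that regular edges of length at most $l_2$ contribute a total factor of at most $1/2$. Then w.o.p. there is no chain of $\lceil\log^2n\rceil$ such edges. Among any $\lceil\log^2n\rceil$ consecutive faces, one is therefore singular or longer than $l_2$.

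*Step 5: singular edges.* W.o.p. a singular edge has length $\preceq1/n$ in the original time scale. It then contains at most $k_0$ points $(y_i,u_i)$ of $\Pi$, where $k_0$ is a power of $\log n$ and $y_1=t$ is its left node. The edge inequalities give
$$\sum_i1/d(y_i,u_i)\preceq(\gamma+\eta)/v.$$
The first term is $\gtrsim1/v$, and each negative term is $O(1)$. This forces $1/v\preceq1$. Then $\gamma\preceq n^{-1/3}$, and
$$\sum_{i\le k}1/d(t,u_i)\preceq n^{-5/24}\quad\text{for some }k\le k_0.\tag{7.13}$$

Given the $y_i$, the $u_i$ are independent, with densities proportional to $w(y_i-u)|d(y_i,u)|$. Divide the range of $t$ into $O(k_0)$ intervals of length at most $1/k_0$. On each interval these densities have a common envelope of integral $1+O(1/k_0)$, because $w$ has bounded variation. So their joint density has an envelope of bounded integral that does not depend on $t$.

For fixed $u_i$, the sum in (7.13) has derivative at most $-f_0(t)\le-1/L$ on such an interval. By Fubini's theorem, the probability of (7.13), integrated over $t$, is $\preceq n^{-5/24}$.

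The events $A^\pm$ on either side of the stretch $[t,t+L/n]$ are independent of (7.13), and they contribute $\preceq\gamma^2$. Each $t$ lies in $\preceq1$ windows. Mecke's formula gives $\sum_j\mathbb E\mathsf S_j\preceq n\cdot n^{-2/3}\cdot n^{-5/24}=n^{1/8}$. ∎

### 7.5. Reduction to local functionals

**Lemma 7.4.** *For fixed sample size $n$, each of*
$$K_n-\sum_j\mathsf K_j,\qquad\Lambda_n-\sum_j(\mathsf R_j+2\mathsf D_j),\qquad H_n-\sum_j\mathsf R_j$$
*is $O_p(Ln^{1/8})$.*

*Proof.* We work on $\Omega_n$. There are $\preceq n^{1/10}$ observations with $S_i<t_0$ or $T_i\ge t_J$, and hence $\preceq n^{1/10}$ atoms outside $[t_0,t_J]$.

*The count.* Place the atoms at nodes, and take $\eta=L\eta_j$ as in Lemma 7.2(c). Suppose a node $x$ with $|x|\le\lambda/4$ is a vertex of exactly one of $\check X_j$ and $\phi_j$. For the diagram of $X_j+s(\hat X_j-X_j)$, consider the least chord slope to the right of $x$ minus the greatest chord slope to its left. This is continuous in $s$, so it vanishes for some $s\in[0,1]$.

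For that $s$, there are three collinear nodes on a supporting line, with $x$ in the middle. All three are low for $X_j$. So $x$ is the middle of a $0$-corner or an end of a singular edge.

Adding or removing a vertex changes $\mathsf K$ by at most $2$. The values $\mathsf K(\hat X_j)$ add up to the number of atoms in $[t_0,t_J]$, within $O(1)$. Lemma 7.3(ii), (iv) and the transfer bound prove the first assertion.

*The likelihood ratio.* Put $Q_i=\hat P_i/P_i$. Lemma 2.1 gives $\hat P_i\ge1/n$, so each of the boundary observations above contributes $O(\log n)$. For the others use
$$2\log Q_i=\{\Delta(S_i)-\Delta(T_i)\}(P_i^{-1}+\hat P_i^{-1})+O(|Q_i-1|^3).$$
By Lemma 7.1, the cubic terms add up to $\preceq1+\sum_j\gamma_j^3\gamma_j^{-2}\preceq1$. By (7.3), the terms $\Delta(T_i)$ with $0<T_i<t_0$ contribute at most $n^{1/10+o(1)}$, and likewise at the other end.

In the rest of the proof, integrals are over $[t_0,t_J)$ and $\approx$ means equality up to $O(Ln^{1/8})$. We have shown that $\Lambda_n\approx\int\Delta\,d(W+Z)$. Lemma 7.2(a) gives $\int\Delta\,d\rho\approx0$. Integration by parts and Lemma 2.1 give $\int\Delta\,dZ\approx\int Z\,dF_0$. By (7.7) and Lemma 7.2(b),
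$$\Lambda_n\approx2\int Z\,dF_0+n\int c\Delta^2.$$

*The loss.* Apply the same boundary and cubic estimates to the expansion $4(\sqrt Q-1)^2=(Q-1)^2+O(|Q-1|^3)$, now under the mean measure. They give
$$H_n\approx n\int c\Delta^2-n\int b\Delta\approx n\int c\Delta^2.$$

Finally, $\phi_j'-2x=(\Delta-b/c)/r_j+O(L\gamma)$ and $dF_0=2r_j\{1+O(L\gamma)\}\,dx$. Hence
$$\sum_j\mathsf R(\hat X_j)\approx n\int c(\Delta-b/c)^2\approx n\int c\Delta^2,\qquad\sum_j\mathsf D(\hat X_j)\approx\int Z\,dF_0.$$
By (7.6) and Lemma 7.2(c), we may replace $\hat X_j$ by $X_j$ in these sums. ∎

### 7.6. The expectations

From now on $\eta=0$. We first compare vertex counts under a coupling.

**Lemma 7.5.** *Let $\gamma\le\delta\le n^{-1/40}$, and let $X_j$ be coupled with a copy of $Y$. Let $\mathcal G$ be the event that $X_j-Y$ is within $\delta$, on the window, of an affine function with slope in $[-1,1]$. Then*
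$$\mathbb E\{|\mathsf K_j-\mathsf K(Y)|;\mathcal G\}\preceq\delta^{1/3}+\mathbb E\mathsf S_j.$$

*Proof.* After subtracting the affine function, the two minorants differ by $\preceq\delta$ on $|x|\le\lambda/2$, w.o.p. on $\mathcal G$. Suppose the slope of one of them jumps by at least $\delta^{1/3}$ at some point. Comparing second differences shows that the other has a vertex within $\delta'=L\delta^{2/3}$ of that point.

Call the outcome exceptional if either minorant has, in $|x|\le\lambda/4$, a slope jump below $\delta^{1/3}$ or a face shorter than $3\delta'$. Also call it exceptional if $\check Y$ has a vertex within $\delta'$ of $0$ or $1$.

For $\check X_j$ the exceptional probability is $\preceq\delta^{1/3}+\mathbb E\mathsf S_j$, by Lemma 7.3. For $\check Y$ it is $\preceq\delta^{1/3}$, by the facts quoted in Section 3. Indeed, the total jump rate of $V$ is w.o.p. $\preceq1$, and jumps shorter than $l\le1$ have rate $O(\sqrt l)$.

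In the exceptional case use Lemma 7.3(iii) and the bound $\mathsf K(Y)\preceq1$, which holds w.o.p. Otherwise the vertices are matched one to one within distance $\delta'$. Then $|\mathsf K_j-\mathsf K(Y)|\lesssim\delta'/l(0)+\delta'/l(1)$, where $l(\cdot)$ refers to $\check Y$. By stationarity, $\mathbb E\{1/l(0)\}=k_1$. ∎

This bound is sufficient only near the ends of the support. Elsewhere we use a Stein identity.

**Lemma 7.6.** *We have*
$$\sum_j\big\{|\mathbb E\mathsf K_j-k_1|+|\mathbb E\mathsf R_j-\tfrac12k_1|+|\mathbb E\mathsf D_j-\tfrac12k_1|\big\}\preceq n^{2/13}.$$

*Proof.* Let $x_i$ be the times of the smooth jumps. Let $\mathcal U$ be the process with jumps $\sqrt{3/m}\,U_i$ at these times. Apply (T2)(b), in time steps $1/m$, to the centered number of smooth jumps and the sum of their $U_i$. Apply (T2)(a), in steps $\gamma^2$ and with $\tau\asymp\gamma$, to the independent remainder of $W_j$.

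We obtain a two-dimensional Brownian motion $(B,B_1)$ with standard components and correlation $\varrho=z_1r_j\sqrt{m/3}\asymp\sqrt v$. W.o.p. on the window,
$$\|W_j-B\|_\infty+\|\mathcal U-B_1\|_\infty\preceq\gamma.$$
Put $Y=B+x^2$. The assertions for $\mathsf R_j$ and $\mathsf D_j$ follow from (7.4), (7.6) and Lemma 3.1. Lemma 7.5 gives
$$|\mathbb E\mathsf K_j-k_1|\preceq\gamma^{1/3}+\mathbb E\mathsf S_j.\tag{7.14}$$
We shall also prove
$$|\mathbb E\mathsf K_j-k_1|\preceq\gamma/\sqrt v+\mathbb E\mathsf S_j.\tag{7.15}$$
Use (7.14) when $v_j\le n^{-4/13}$ and (7.15) otherwise. Then (7.4) and Lemma 7.3(iv) give the lemma.

*Step 1: the Stein identity.* Restrict to the event that the nodes divide the window into intervals with lengths in $[n^{-10},1]$, and that there are at most $n^2$ jumps. This event does not involve the $U_i$, and it has probability $1-O(n^{-8})$. On it, all functionals of $X_j$ below are polynomially bounded.

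The slope $\check X_j'(x_i)$ is a continuous piecewise linear function of $U_i$, with derivative $z_1r_j/l(x_i)$ almost everywhere. For a uniform variable on $[-1,1]$ we have $\mathbb E\,U\psi(U)=\frac12\mathbb E(1-U^2)\psi'(U)$. Hence
$$\mathbb E\int_0^1\check X_j'\,d\mathcal U=\varrho\,\mathbb E\sum_{0\le x_i<1}\frac{3(1-U_i^2)}{2m\,l(x_i)}.\tag{7.16}$$

Compare the last sum with $\mathsf K_j$ face by face. A singular face gives an error of at most one. By Bernstein's inequality, uniformly over intervals, a regular face of length $l$ gives an error $\preceq(ml)^{-1/2}+(ml)^{-1}$. By Lemma 7.3(i), each dyadic range of lengths contributes in expectation
$$\preceq\frac l{\gamma+\sqrt l}\{(ml)^{-1/2}+(ml)^{-1}\}\le m^{-1/2}+(m\gamma)^{-1}\lesssim\gamma.$$
So the right side of (7.16) is $\varrho\{\mathbb E\mathsf K_j+O(L\gamma+\mathbb E\mathsf S_j)\}$.

*Step 2: near minimizers.* Fix $|a|\le\lambda/4$, $l\ge\gamma^2$ and $\delta=L\gamma$. We claim that the probability that $Y(x)-2ax$ comes within $\delta$ of its minimum at distance more than $2l$ from $V(a)$ is $\preceq\gamma/\sqrt l$. We may assume $\delta\le\sqrt l$, and by symmetry we consider points to the right of $V(a)$.

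Divide the window into intervals $I$ of length $l$. Let $N$ be the increment of $B$ over the interval following $I$. Condition on the bridge over that interval and on all increments outside it. The event $V(a)\in I$ then has the form $N>y_0$. If there is also a near minimizer as described, then $N\le y_0+\delta$.

For $|y_0|\le\sqrt l\log n$, the Gaussian hazard rate gives
$$\mathbb P(y_0<N\le y_0+\delta)\preceq\delta l^{-1/2}\,\mathbb P(N>y_0).$$
Other values of $y_0$ contribute negligibly. Summing over $I$ proves the claim.

*Step 3: the left side of (7.16).* Let $V_j(a)$ be the point where $\check X_j'$ crosses $2a$. W.o.p. it is a near minimizer of the kind just considered. Therefore $|V_j(a)-V(a)|^{1/2}$ has expectation $\preceq\gamma$.

Replacing $\mathcal U$ by $B_1$ in the integral costs $\preceq\gamma$, because $\check X_j'$ is monotone. Writing the slopes as integrals of indicators gives, w.o.p.,
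$$\int_0^1(\check X_j'-\check Y')\,dB_1\preceq\gamma+\int_{|a|\le\lambda/4}|V_j(a)-V(a)|^{1/2}da.$$
The integrals against $B_1$ and $B$ here are pathwise. Since $\mathbb E(B_1\mid B)=\varrho B$, the left side of (7.16) equals $\varrho\,\mathbb E\int_0^1\check Y'\,dB+O(L\gamma)$.

Finally, $dB=d(Y-\check Y)+(\check Y'-2x)\,dx$. Integration by parts gives
$$\int_0^1(\check Y'-2x)\,dB=\mathsf R(Y)+\mathsf D(Y)+\big[(\check Y'-2x)(Y-\check Y)\big]_0^1.$$
By stationarity and Lemma 3.1, the expectation is $k_1$. Dividing (7.16) by $\varrho$ proves (7.15). ∎

### 7.7. Proof of Theorem 4.1

Fix $\alpha_1,\alpha_2$. We show that, for fixed sample size,
$$n^{-1/6}\sum_j\xi_j\stackrel d\longrightarrow N(0,\kappa\sigma^2).\tag{7.17}$$

*Step 1: truncation and blocks.* Replace $\xi_j$ by $\xi_j^*=\xi_j1\{|\xi_j|\le L_0\}$, where $L_0$ is a sufficiently large power of $\log n$. Lemmas 7.3 and 7.6 give
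$$\sum_j\mathbb E|\xi_j-\xi_j^*|\preceq n^{1/8},\qquad\sum_j|\mathbb E\xi_j^*|\preceq n^{2/13}=o(n^{1/6}).\tag{7.18}$$
Each observation has an endpoint in $O(\lambda)$ windows. By (T3), the sum of $\xi_j^*$ over any $o(n^{1/3}/(\lambda L_0^2))$ cells has second moment $o(n^{1/3})$.

By (7.4), we may thus discard the cells where $v$ is below a suitable negative power of $\log n$. On the remaining cells, $r$, $h$ and $\gamma$ equal $n^{-1/3}$ up to logarithmic factors.

In each half, group these cells into blocks of $N$ consecutive cells, where $N\ge\log^5n$ is a large power of $\log n$. Discard the leftover cells and the $2\lambda$ cells at each end of every block. This is permitted if the power defining $N$ is large enough. The windows of the retained cells lie inside their blocks. Let $\Theta_b$ be the sum of $\xi_j^*$ over the retained cells of block $b$.

*Step 2: independent bridges.* Extend the blocks to a partition of $[-M_2,M_1+M_2]$ into intervals of length $\preceq n^{-1/3}$. The *label* of an observation is the product rectangle containing $(T_i,S_i)$. Couple $(T_i,S_i)$ maximally with a point $(T_i',S_i')$ that is uniform on this rectangle, given the label. Since $w$ has bounded variation and $F_0$ is Lipschitz, the expected number of altered observations with an endpoint in a given block is $\preceq n^{1/3}$.

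Define $W'$ like $W$, but with the primed endpoints, and with $P_i$ evaluated at the center of the rectangle. Rescale block $b$ linearly to $[0,N]$. Multiply the increments of $W$ and $W'$ by the $r_j$ of its first cell, and call the results $W_b$ and $W_b'$. The mean of $W_b'$ is linear. The centered difference $W_b-W_b'$ has summands and variance $\preceq n^{-1/3}$. So w.o.p. $W_b-W_b'$ is within $Ln^{-1/6}$ of a linear function.

Given all labels, the processes $W_b'$ are independent, because the coordinates of a uniform point in a rectangle are independent. Each has the form $\sum_ia_i1\{x_i'<x\}$, with the $x_i'$ independent and uniform on $[0,N]$. Here $a_i\preceq n^{-1/3}$, and w.o.p. $\sum a_i^2=N+O(Ln^{-1/3})$.

Apply (T2)(c), conditionally on the labels, to $\sum_ia_i(1\{x_i'<x\}-x/N)$ on a grid of about $n^{1/12}$ points. The coupling error is $\preceq n^{-1/12}$, and the oscillation between grid points is $\preceq n^{-1/24}$. Normalize the Gaussian vector and interpolate it to a Brownian bridge on $[0,N]$. If the labels of the block are atypical, use an independent bridge.

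The construction for block $b$ uses only its weights, its primed endpoints and independent auxiliary variables. The bridges are therefore independent of each other and of the labels. Add an independent Gaussian linear term to each bridge, and extend it to a two-sided Brownian motion $B_b$. Then w.o.p.
$$W_b(x)=B_b(x)+s_bx+O(n^{-1/25})\ \text{ on }[0,N],\qquad|s_b|\lesssim N^{-1/2}\log n.\tag{7.19}$$

*Step 3: comparison of block sums.* Let $\Xi_b$ be the sum of $\xi(Y_i)$, computed from $B_b$, over the retained indices $i$. Cell coordinates and shifted block coordinates differ by $\preceq n^{-1/3}$. By (7.19), the process $X_j$ of the $i$th cell is therefore within $O(n^{-1/25})$ of $Y_i(x)+s_bx$.

The linear term does not affect $\mathsf K$ or $\mathsf D$. It changes the block sum of $\mathsf R$ by at most
$$2|s_b|\,\Big|\int(\check Y'-2x)\,dx\Big|+Ns_b^2,$$
where $Y=B_b+x^2$ and the integral is over the retained cells. W.o.p. this integral is an increment of $B_b$ plus $O(\log^2n)$. The change is thus $O(\log^2n)$, whatever power defines $N$.

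Both $\Theta_b$ and $\Xi_b$ are w.o.p. $\preceq1$. From (7.6) and Lemma 7.5 we obtain
$$\mathbb E(\Theta_b-\Xi_b)^2\le C\log^4n+L\Big(n^{-1/75}+\sum_{j\text{ in block }b}\mathbb E\mathsf S_j\Big).$$
There are $O(n^{1/3}/N)$ blocks, so these bounds add up to $o(n^{1/3})$.

The observations in different rectangles are independent, and each rectangle affects at most two blocks. By (T3), (7.18) and $\mathbb E\Xi_b=0$, the sum of $\Theta_b-\Xi_b$ over any set of blocks has second moment $o(n^{1/3})$.

*Step 4: fixed sample size.* Split the blocks, and also the discarded cells, into a bounded number of groups. Do this so that each group depends only on observations in a set of probability at most $1/2$. By the transfer bound, all the errors above remain $o_p(n^{1/6})$ for fixed $n$.

The sample size is a function of the labels, so the $\Xi_b$ remain i.i.d. after conditioning on it. They are centered and have fourth moments $O(N^4)$. By Lemma 3.1, their variances add up to $\{1+o(1)\}\sigma^2k_1J\sim\sigma^2\kappa n^{1/3}$. Lyapunov's theorem proves (7.17).

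The same truncation, together with (T3) and Lemma 7.6, gives $n^{-1/3}\sum_j\mathsf K_j\to\kappa$ in probability. By Lemma 7.4, $n^{-1/3}K_n\to\kappa$.

By (3.1), (7.17) and the Cramér–Wold device, the vector
$$K_n^{-1/2}\sum_j\big(\mathsf R_j-\tfrac12\mathsf K_j,\ \mathsf D_j-\tfrac12\mathsf K_j\big)$$
is asymptotically centered normal, with variances $3/4$ and $1/4$ and covariance $1/4$. By Lemma 7.4, $\Lambda_n-\frac32K_n$ corresponds to the combination $(1,2)$ of its coordinates, and $H_n-\frac12K_n$ to $(1,0)$. These combinations have variances $11/4$ and $3/4$ and covariance $5/4$. ∎
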